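# Spherical Watermarks under Key Leakage: Sharp Detection Rates for Subgaussian Binary Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Spherical Watermark hides a random sign vector behind a secret rotation and a random radius. Averaged over a uniform rotation, one latent is exactly Gaussian. Given the rotation, it is trivially detectable. Both facts hold for every binary code, so what does the code contribute? We answer this for a full Haar rotation of $\mathbb R^n$, with $n$ large, and computationally unbounded detectors that hold $1\le b\le n$ arbitrary bits about the rotation. For every subgaussian binary code, we express the optimal advantage on one latent through the first seven moments of the code, up to factors depending only on the subgaussian constant. A clipped polynomial of one coordinate attains it. We then evaluate the formula for the original embedding module with row sparsity $s$ and a fixed message, assuming bounded column weights, a short-rank condition, and at most $n/2$ padding bits. The advantage is of order $\sqrt{b/n}$ for $s=1$, of order $\sqrt b/n+(b/n)^{3/2}$ for $s=2$, and of order $\sqrt b/n^{3/2}+(b/n)^2$ for each fixed $s\ge3$. No binary code independent of the rotation improves on the last rate, even with a one-time pad.

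## 1 Introduction

Latent watermarks replace the Gaussian input of a diffusion model by a structured vector that carries a message. Spherical Watermark (Hu et al., 2026) builds this vector without encryption. A binary module adds $s$ random padding bits to each copy of each message bit. A spherical module turns the result into signs, applies a secret rotation, and draws a fresh radius. For a uniform message, Hu et al. prove that the normalized signs form a spherical 3-design. They also suggest that raising $s$ trades robustness for indistinguishability.

The two usual single-image threat models cannot test this suggestion. To a detector that knows nothing about the rotation, even a constant codeword produces an exactly Gaussian latent. A detector that knows the rotation undoes it and sees a vertex of a cube. The binary module can matter only between these extremes.

We therefore ask: **how well can a detector do with $b$ bits of information about the rotation, and how does the answer depend on the binary module?** The bits may come from a leak, or they may describe a small classifier trained on any number of earlier images. We restrict neither how they are computed nor how they are used.

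Our contributions, for large $n$ and $1\le b\le n$, are as follows.

1. For each subgaussian binary code, we determine the optimal advantage up to constants from seven moments (Theorem 3.1). When $b\ge8\log_2n$, the same formula gives the number of latents needed by a one-pass detector with $b$ bits of key-dependent memory (Theorem 3.3).
2. We give one detector with advantage $\Omega(\sqrt b/n^{3/2}+(b/n)^2)$ against every binary code that is independent of the rotation (Theorem 3.2).
3. Under the conditions of Theorem 4.1, the module of Hu et al. with a fixed message reaches this floor at $s=3$, and not before. We also show that two of its 3-designs can have polynomially different rates (Proposition 4.2).

## 2 Related Works

Security under key reuse is a classical topic in watermarking (Cayre et al., 2005). For diffusion models, Gunn et al. (2025) obtain computational undetectability from pseudorandom codes. Gesny & Giboulot (2026) analyze key estimation by principal components, and Lee & Chang (2026) recover a secret transformation through detector queries. Our question concerns the value of partial information about the key, however it was obtained.

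Two established methods give upper bounds in our model. Entropy inequalities of Brascamp–Lieb type (Carlen et al., 2004; Barthe et al., 2011) yield $O(\sqrt{b/n})$ for codes with identity covariance. That argument conditions on the codeword, so it gains nothing from higher independence. Hypercontractivity, as used by Klartag & Regev (2011) for random subspaces, bounds the degree-four contribution of the uniform cube by $O(b^2/n^{3/2})$. This is vacuous beyond $b=n^{3/4}$. The sharp rate improves on both bounds by polynomial factors.

Nearby results concern other objects. Wang (2026) gives tight communication bounds for the vector-in-subspace problem. Moore & Russell (2014) study the expected noise sensitivity of functions on a rotated cube. Klartag & Sodin (2010) and Bobkov et al. (2023) study random one-dimensional marginals. Dudeja & Hsu (2022) prove memory lower bounds for a hidden non-Gaussian direction.

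We borrow several ideas. Communicating the best of exponentially many random directions is due to Raz (1999). Moment bounds for products of functions of weakly correlated Gaussians go back to Taqqu (1977) and Soulier (2001). Ellis et al. (2024) transfer Gaussian inequalities to compact groups by a coupling. Our low-degree estimates rest on Latała (2006). The main additional step is Lemma 3.4, a bound that remains summable over degrees when $b$ is proportional to $n$.

## 3 Method

### 3.1 Problem Formulation

Let $n$ be the latent dimension. A *binary code* is a random vector $\mathbf v\in\{\pm1\}^n$ whose law is public. The watermarked latent is

$$\mathbf z_w=\rho\,\mathbf C\mathbf u,\qquad \mathbf u=\mathbf v/\sqrt n,\qquad \rho^2\sim\chi^2(n),$$

where $\mathbf C$ is Haar distributed on $O(n)$ and $\mathbf C,\mathbf v,\rho$ are independent. The code is *$K$-subgaussian* if $\mathbb E e^{\langle\theta,\mathbf v\rangle}\le e^{K|\theta|^2/2}$ for all $\theta\in\mathbb R^n$. This forces $K\ge1$ and $\mathbb E\mathbf v=0$. A fresh one-time pad produces the uniform code, for which $K=1$.

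**Detection with advice.** A detector consists of a measurable map $L:O(n)\to[2^b]$ and measurable tests $\varphi_\ell:\mathbb R^n\to[0,1]$. With $\mathbf z\sim\mathcal N(0,\mathbf I_n)$ independent of $\mathbf C$, define

$$\mathrm{Adv}_b=\sup_{L,\varphi}\big|\mathbb E\varphi_{L(\mathbf C)}(\mathbf z_w)-\mathbb E\varphi_{L(\mathbf C)}(\mathbf z)\big|.$$

Upper bounds on $\mathrm{Adv}_b$ also hold for images produced by any generator that does not depend on $\mathbf C$.

**One-pass detection.** A one-pass detector has $2^b$ states and starts in state $L(\mathbf C)$. It reads latents one at a time. Its update rules may be randomized and may depend on time, but not on $\mathbf C$. It decides from its final state. The latents are either independent Gaussians, or watermarked with the same $\mathbf C$ and fresh $(\mathbf v,\rho)$. Let $q_b$ be the least number of latents that allows advantage $1/2$.

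**Notation.** Let $\sigma$ be the uniform measure on $S^{n-1}$, and write $\sigma(f)=\int f\,d\sigma$. Let $\mathcal H_j$ be the space of homogeneous harmonic polynomials of degree $j$. Let $P_j$ be the associated Gegenbauer polynomial, with $P_j(1)=1$. For $f\in L^2(\sigma)$, put

$$F_f(\mathbf C)=\mathbb E_{\mathbf u}f(\mathbf C\mathbf u).$$

Norms of $f$ are taken under $\sigma$, and norms of $F_f$ under Haar measure. Finally, set

$$\varepsilon_w(b)=\frac{\sqrt b}{n^{(w-1)/2}}+\Big(\frac bn\Big)^{w/2}.$$

### 3.2 Detector Design

For a unit vector $\theta$, let $h_\theta(x)=\sqrt{\dim\mathcal H_j}\,P_j(\langle\theta,x\rangle)$. This function has mean zero and $\|h_\theta\|_2=1$. Our detector spends its advice on a direction in which the rotated code biases $h_\theta$ unusually strongly.

---

**Algorithm 1** One-coordinate detector

**Require:** a degree $j$, a clipping level $\tau$, and public unit vectors $\theta_1,\dots,\theta_{2^{b-1}}$.

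1. **Advice.** Given $\mathbf C$, report the first index $i$ maximizing $|F_{h_{\theta_i}}(\mathbf C)|$, together with the sign $\xi\in\{\pm1\}$ of $F_{h_{\theta_i}}(\mathbf C)$.
2. **Score.** Given a latent $z$, clip $\xi h_{\theta_i}(z/|z|)$ to $[-\tau,\tau]$ and call the result $y$.
3. **Decision.** Accept with probability $(1+y/\tau)/2$.

---

### 3.3 Theoretical Analysis

We first define the quantity that governs detection. Proofs for this section are in Appendix B.

**Definition 3.1.** Let $M$ be a tensor of order $j$. For a partition $\mathcal P$ of its $j$ slots and for $p\ge1$, set

$$\|M\|_{\mathcal P}=\sup\Big\{\big\langle M,\textstyle\bigotimes_{B\in\mathcal P}X_B\big\rangle:\|X_B\|_{\rm HS}\le1\Big\},\qquad \|M\|_{(p)}=\sum_{\mathcal P}p^{|\mathcal P|/2}\|M\|_{\mathcal P}.$$

Here $X_B$ is a tensor on the slots in $B$. Let $M_j$ be the orthogonal projection of $\mathbb E\mathbf u^{\otimes j}$ onto the traceless symmetric tensors, and define

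$$\Lambda(b)=\sum_{j=2}^7\|M_j\|_{(b)}.$$

The norms are Latała's. A spherical 3-design has $M_1=M_2=M_3=0$.

In Theorems 3.1 and 3.3, $n$ is at least a fixed polynomial in $K$, and the factors hidden by $\asymp_K$ are bounded by a polynomial in $K$.

**Theorem 3.1 (Seven-moment formula).** *For every $K$-subgaussian binary code and every $1\le b\le n$,*

$$\mathrm{Adv}_b\asymp_K\Lambda(b).$$

*Algorithm 1 attains this order with some $j\le7$, using at most $b$ bits.*

The next result needs no tail assumption.

**Theorem 3.2 (Universal floor).** *There are absolute constants $c,n_0>0$ with the following property. For $n\ge n_0$ and $1\le b\le n$, one detector with $b$ bits of advice has advantage at least $c\,\varepsilon_4(b)$ against every binary code.*

The same formula governs the accumulation of evidence over many images.

**Theorem 3.3 (One-pass complexity).** *For every $K$-subgaussian binary code and every $8\log_2n\le b\le n$,*

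$$q_b\asymp_K\Lambda(b)^{-2}.$$

Two lemmas drive the proofs. Their constants are absolute. The first shows that high degrees are of little use to a detector.

**Lemma 3.4.** *Let the code be $K$-subgaussian, let $f\in\mathcal H_j$ with $j\ge1$, and let $p\ge2$ be even with $jp\le2n$. Then*

$$\|F_f\|_p\le(c_1K^2jp/n)^{j/4}\|f\|_2.$$

With $b$ bits of advice we will take $p\approx b/j$. Degrees eight and above then contribute $O_K((b/n)^2)$, which lies within the floor. The second lemma shows that, in each remaining degree, one coordinate is as good as any test.

**Lemma 3.5.** *Let $1\le j\le7$ and $2\le p\le4n$. Let $M$ be any symmetric tensor with traceless part $M_j$. For every $f\in\mathcal H_j$ and every unit vector $\theta$,*

$$\|F_f\|_p\lesssim\|M\|_{(p)}\|f\|_2,\qquad \|F_{h_\theta}\|_p\asymp\|M_j\|_{(p)}.$$

*In particular, $\|M_j\|_{(p)}\lesssim\|M\|_{(p)}$.*

## 4 Analysis of the Binary Embedding Module

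The module of Hu et al. repeats a message $\mathbf m\in\mathbb F_2^{l_m}$ a total of $N$ times and draws uniform padding $\mathbf r\in\mathbb F_2^{l_r}$. It outputs the signs of

$$\big((\mathbf m,\dots,\mathbf m)+\mathbf R\mathbf r,\ \mathbf r\big)\in\mathbb F_2^n,\qquad n=Nl_m+l_r.$$

Each row of $\mathbf R$ has weight $s$. Rows belonging to the same message bit have disjoint supports. Proofs for this section are in Appendix C.

### 4.1 The Sparsity Parameter

**Theorem 4.1.** *Suppose every column of $\mathbf R$ has weight at most $\Delta$, and let $1\le b\le n$.*

*(a) Fix any message. Suppose $l_r\le n/2$ and every $\min(s,3)$ rows of $\mathbf R$ are linearly independent over $\mathbb F_2$. Then $\mathrm{Adv}_b\asymp\Lambda(b)\asymp\varepsilon_w(b)$ with $w=\min(s+1,4)$.*

*(b) If a fresh uniform message is drawn for each latent, then $\mathrm{Adv}_b\asymp\Lambda(b)\asymp\varepsilon_4(b)$ for every $s\ge1$.*

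*The hidden factors and the required lower bound on $n$ are polynomial in $s,\Delta$ in (a), and in $s,\Delta,N$ in (b).*

Table 1: Orders of magnitude under Theorem 4.1(a), for fixed $s$ and $\Delta$. The last column requires $b\ge8\log_2n$.

| Code | $\mathrm{Adv}_b$ | $q_b$ |
|---|---|---|
| $s=1$ (the default) | $\sqrt{b/n}$ | $n/b$ |
| $s=2$ | $\sqrt b/n+(b/n)^{3/2}$ | $\min\{n^2/b,\ (n/b)^3\}$ |
| $s\ge3$ | $\sqrt b/n^{3/2}+(b/n)^2$ | $\min\{n^3/b,\ (n/b)^4\}$ |
| One-time pad | $\sqrt b/n^{3/2}+(b/n)^2$ | $\min\{n^3/b,\ (n/b)^4\}$ |

Raising $s$ therefore improves the exponents exactly twice. In this model, three padding bits per copy match ideal encryption up to constants.

The rank condition is automatic for $s=1$. For $s=2$ and for odd $s\ge3$, it says only that the rows are distinct. In the random construction of Hu et al., each column weight is binomial with mean $sNl_m/l_r$. If $s$ is fixed and $l_r$ is proportional to $n$, then $\Delta=O(\log n)$ with high probability. Table 1 then holds up to polylogarithmic factors whenever the other hypotheses do.

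### 4.2 Three Moments Do Not Determine the Rate

The codes in Theorem 4.1(b) are spherical 3-designs. So is the following instance of the same module, in which $N$ grows with $n$.

**Proposition 4.2.** *Take $l_m=1$, $s=1$, $N=l_r=n/2$, and a fresh uniform message bit. For large $n$ and $1\le b\le n$, we have $\mathrm{Adv}_b\asymp b/n$.*

At $b\asymp n^{1/3}$, this exceeds the floor by a factor of order $n^{2/3}$.

## 5 Discussion and Limitations

We analyze a full Haar rotation, as in the theory of Hu et al. Their implementation uses a smaller rotation matrix, which our results do not cover. The constants are not optimized and give no numerical guarantee at $n=16384$. We report no experiments.

The upper bounds are useful only when $b$ is small compared with $n$. They do not establish cryptographic undetectability: Theorem 3.2 gives an inverse-polynomial advantage with one bit of advice. Our attacks assume access to the exact latent, and we do not claim that their advice can be learned efficiently from images. We also do not know whether seven is the smallest number of moments that suffices in Theorem 3.1.

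## 6 Conclusion

The binary module of a spherical watermark controls how quickly information about the rotation becomes detection power. For subgaussian codes and at most $n$ bits of advice, seven moments determine this rate up to constants. Under the conditions of Theorem 4.1(a), the original module reaches the best rate available to any binary code at row sparsity three.

## Appendix

Appendix A states the published results we use. Appendix B proves the results of Section 3.3, and Appendix C proves those of Section 4.

## A Background Results

Below, $g,g_1,g_2,\dots$ are independent standard Gaussian vectors, and $\gamma$ is their law.

**Gaussian chaos.** For a tensor $M$ of order $j\ge1$ in any dimension, and $p\ge2$,

$$\|\langle M,g_1\otimes\dots\otimes g_j\rangle\|_p\asymp_j\|M\|_{(p)}\tag{1}$$

(Latała, 2006). If $M$ is symmetric and traceless, then also

$$\|\langle M,g^{\otimes j}\rangle\|_p\asymp_j\|M\|_{(p)}.\tag{2}$$

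This is Theorem 1.3 of Adamczak & Wolff (2013), since all derivatives of order below $j$ have mean zero. By (1) and independence, $\|M\otimes M'\|_{(p)}\lesssim\|M\|_{(p)}\|M'\|_{(p)}$ for bounded orders. We also use the immediate bounds

$$\|M\|_{(p)}\le\|M\|_{(p')}\le(p'/p)^{j/2}\|M\|_{(p)}\qquad(1\le p\le p').\tag{3}$$

**Gaussian Hölder inequality** (Chen et al., 2013, Theorem 1(i)). Let $X_1,\dots,X_p$ be jointly Gaussian, each with law $\gamma$, and with joint covariance at most $2\mathbf I$. Then

$$\mathbb E\prod_{a=1}^p|f(X_a)|\le\|f\|_{L^2(\gamma)}^p.\tag{4}$$

**Spherical harmonics** (Müller, 1966). Each $f\in\mathcal H_j$ has the form $\langle A,x^{\otimes j}\rangle$ with $A$ symmetric and traceless, and

$$\|f\|^2_{L^2(\gamma)}=j!\,\|A\|_{\rm HS}^2=n(n+2)\cdots(n+2j-2)\,\|f\|_2^2.\tag{5}$$

Symmetric tensors of order $j$ decompose into the inequivalent irreducible representations $\mathcal H_j,\mathcal H_{j-2},\dots$ of $O(n)$. For $f=\sum_jf_j\in L^2(\sigma)$ and unit vectors $x,y$,

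$$\mathbb E f(\mathbf Cx)f(\mathbf Cy)=\sum_jP_j(\langle x,y\rangle)\|f_j\|_2^2,\qquad P_j(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,\omega\big)^j,\tag{6}$$

where $\omega$ is one coordinate of a uniform point of $S^{n-2}$.

## B Proofs of Theorems and Lemmas in Section 3.3

In this appendix, the constants in $\lesssim$ and $\asymp$ are absolute.

### B.1 Auxiliary Lemmas

**Lemma B.1.** *Every binary code satisfies $\Lambda(b)\ge\|M_4\|_{(b)}\gtrsim\varepsilon_4(b)$.*

*Proof.* The harmonic part of $x_i^4$ is

$$x_i^4-\frac{6x_i^2|x|^2}{n+4}+\frac{3|x|^4}{(n+2)(n+4)}.$$

At every point of $\{\pm n^{-1/2}\}^n$ it equals $-2(n-1)/(n^2(n+2))$. So all $n$ diagonal entries of $M_4$ have this value. The partition with one block contributes $\gtrsim\sqrt b\,n^{-3/2}$. The partition into singletons contributes $\gtrsim b^2n^{-2}$. ∎

**Lemma B.2.** *Let $G$ be an $n\times n$ standard Gaussian matrix. For tensors $A,M$ of order $j$, with $A$ symmetric and traceless, and for $p\ge1$,*

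$$\|\langle A,\mathbf C^{\otimes j}M\rangle\|_p\le(3/n)^{j/2}\,\|\langle A,G^{\otimes j}M\rangle\|_p.$$

*Proof.* Write $G=S\mathbf C$ with $S=(GG^\top)^{1/2}$. Then $\mathbf C$ is Haar distributed and independent of $S$. The operator $\mathbb ES^{\otimes j}$ on symmetric tensors is self-adjoint and commutes with $O(n)$. It therefore acts on the traceless tensors as a real scalar $\alpha_j$.

To evaluate $\alpha_j$, use the traceless complex tensor $\zeta^{\otimes j}$, where $\zeta=(e_1+\mathrm ie_2)/\sqrt2$. This gives

$$\alpha_j=\mathbb E\Big(\frac{S_{11}+S_{22}}2\Big)^j\ge\Big(\frac{\mathbb E\operatorname{tr}S}n\Big)^j.$$

We have $\mathbb E\operatorname{tr}S^2=n^2$ and $\mathbb E\operatorname{tr}S^4=n^2(2n+1)$. By Hölder's inequality,

$$\mathbb E\operatorname{tr}S\ge\frac{(\mathbb E\operatorname{tr}S^2)^{3/2}}{(\mathbb E\operatorname{tr}S^4)^{1/2}}\ge\frac{n^{3/2}}{\sqrt3}.$$

Thus $\alpha_j\ge(n/3)^{j/2}$. Finally, $\mathbb E[\langle A,G^{\otimes j}M\rangle\mid\mathbf C]=\alpha_j\langle A,\mathbf C^{\otimes j}M\rangle$, and conditional expectation contracts $L^p$. ∎

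**Lemma B.3.** *Let $\mathbf u_1,\dots,\mathbf u_p$ be independent copies of $\mathbf u$ for a $K$-subgaussian code, with $p\ge2$. Let $W$ be their Gram matrix minus the identity, and let $\eta=\|W\|_{\rm op}$. For $p/2\le k\le n$, we have $\|\eta\|_k\lesssim K\sqrt{k/n}$.*

*Proof.* We use the standard decoupling and net argument (Vershynin, 2010). Fix a unit vector $x\in\mathbb R^p$. For a uniformly random subset $I\subset[p]$,

$$x^\top Wx=4\,\mathbb E_I\langle Y,Y'\rangle,\qquad Y=\sum_{a\in I}x_a\mathbf u_a,\quad Y'=\sum_{a\notin I}x_a\mathbf u_a.$$

For fixed $I$, the vectors $Y,Y'$ are independent, and each has moment generating function at most $e^{K|\theta|^2/2n}$. For $|\lambda|\le n/(2K)$ it follows that

$$\mathbb Ee^{\lambda\langle Y,Y'\rangle}\le\mathbb Ee^{\lambda^2K|Y'|^2/2n}=\mathbb Ee^{\lambda\sqrt{K/n}\langle g,Y'\rangle}\le\mathbb Ee^{\lambda^2K^2|g|^2/2n^2}\le e^{\lambda^2K^2/n}.$$

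Take $\lambda=\pm\sqrt{kn}/(2K)$ and use $|t|^k\le(k/|\lambda|)^ke^{|\lambda t|}$. This yields $\|x^\top Wx\|_k\lesssim K\sqrt{k/n}$.

The unit sphere of $\mathbb R^p$ has a $1/4$-net of size at most $9^p$, and $\eta$ is at most twice the maximum of $|x^\top Wx|$ over this net. Taking the maximum costs a factor $9^{p/k}\le81$ in $L^k$. ∎

### B.2 Proof of Lemma 3.4

Write $f(x)=\langle A,x^{\otimes j}\rangle$. For a positive semidefinite $p\times p$ matrix $\Sigma$, let $\Psi(\Sigma)=\mathbb E\prod_af(X_a)$, where $(X_a)$ is centered Gaussian with covariance $\Sigma\otimes\mathbf I_n$. With $W$ as in Lemma B.3,

$$\mathbb E_G\big(\mathbb E_{\mathbf u}f(G\mathbf u)\big)^p=\mathbb E\,\Psi(\mathbf I+W).$$

Wick's formula expands $\Psi(\Sigma)$ over pairings of the $jp$ tensor slots. A pairing that joins two slots of the same copy of $A$ contributes zero, because $A$ is traceless. Hence $\Psi$ depends only on the off-diagonal entries of $\Sigma$, and it is homogeneous of degree $jp/2$ in them.

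If $\eta>0$, then $\mathbf I+W/\eta$ has unit diagonal and lies between $0$ and $2\mathbf I$. By (4),

$$|\Psi(\mathbf I+W)|=\eta^{jp/2}\,|\Psi(\mathbf I+W/\eta)|\le\eta^{jp/2}\|f\|_{L^2(\gamma)}^p.$$

If $\eta=0$, the left side vanishes. Since $p$ is even, Lemma B.3 with $k=jp/2$ gives

$$\|\mathbb E_{\mathbf u}f(G\mathbf u)\|_p\le\big(cK\sqrt{jp/n}\big)^{j/2}\|f\|_{L^2(\gamma)}$$

for an absolute constant $c$. As $j\le n$, (5) gives $\|f\|_{L^2(\gamma)}\le(3n)^{j/2}\|f\|_2$. Apply Lemma B.2 with $M=\mathbb E\mathbf u^{\otimes j}$. ∎

### B.3 Proof of Lemma 3.5

**Upper bound.** Rotations preserve traceless tensors, so $F_f(\mathbf C)=\langle A,\mathbf C^{\otimes j}M\rangle$. Regard $G$ as a vector in $\mathbb R^{n^2}$. The polynomial $\langle A,G^{\otimes j}M\rangle$ has coefficient tensor

$$H_{(a_1,i_1),\dots,(a_j,i_j)}=A_{a_1\dots a_j}M_{i_1\dots i_j},$$

which is symmetric and traceless. For unit tensors $X_B$, the Cauchy–Schwarz inequality gives

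$$\Big|\big\langle H,\textstyle\bigotimes_BX_B\big\rangle\Big|\le\|M\|_{\mathcal P}\displaystyle\sum_a|A_a|\prod_{B\in\mathcal P}\|X_B(a_B,\cdot)\|_{\rm HS}\le\|M\|_{\mathcal P}\|A\|_{\rm HS}.$$

By (5), $\|A\|_{\rm HS}\lesssim n^{j/2}\|f\|_2$. The first claim now follows from (2) and Lemma B.2.

**One coordinate.** Let $Y(\theta)$ be the traceless part of $\theta^{\otimes j}$. Its Hilbert–Schmidt norm is independent of the unit vector $\theta$ and is at most one. Pairing $Y(e_1)$ with $\operatorname{Re}\zeta^{\otimes j}$ shows that this norm is at least $2^{-j/2}$.

The harmonic polynomial $\langle Y(\theta),x^{\otimes j}\rangle$ is invariant under rotations fixing $\theta$. Hence $h_\theta(x)=a\langle Y(\theta),x^{\otimes j}\rangle$, where $a\asymp n^{j/2}$ by (5). It follows that

$$F_{h_\theta}(\mathbf C)=Q(\mathbf C^\top\theta),\qquad Q(x):=a\langle M_j,x^{\otimes j}\rangle.\tag{7}$$

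The vector $\mathbf C^\top\theta$ has the law of $g/|g|$, which is independent of $|g|$. Also $\||g|^j\|_p\asymp n^{j/2}$ for $2\le p\le4n$. So (2) gives $\|Q\|_p\asymp\|M_j\|_{(p)}$. ∎

The same polar decomposition, with (2) and (3) at $p=2,4$, shows that $\|h_\theta\|_4\lesssim1$.

### B.4 The Effect of Advice

Put $J=\lfloor c_0n/K^2\rfloor$ for a sufficiently small absolute constant $c_0$. Our assumption on $n$ makes $J$ larger than any absolute constant needed below.

**Proposition B.4.** *Let the code be $K$-subgaussian and let $1\le b\le J/4$. Let $L\in[2^b]$ be random, with $(L,\mathbf C)$ independent of $(\mathbf v,\rho)$. For any functions with $\|f_\ell\|_2\le1$,*

$$\big|\mathbb E[F_{f_L}(\mathbf C)-\sigma(f_L)]\big|\lesssim K^4\Lambda(b).\tag{8}$$

*Moreover, the mutual information satisfies $I(L;\mathbf z_w)\lesssim K^8\Lambda(b)^2$.*

*Proof.* **Step 1: one advice value.** Let $\psi\le e^\beta$ be a probability density on $O(n)$, with $1\le\beta\le J$. We claim that every $f$ with $\sigma(f)=0$ and $\|f\|_2\le1$ satisfies

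$$|\mathbb E\,\psi F_f|\lesssim K^4\Lambda(\beta).\tag{9}$$

We use $|\mathbb E\,\psi F|\le e^{\beta/p}\|F\|_p$ and split $f=\sum_jf_j$ into three ranges.

*Degrees $j\le7$.* Take $p=2\beta$. By Lemma 3.5, (3) and $M_1=0$, the total is $\lesssim\Lambda(\beta)$.

*Degrees $8\le j\le J$.* Take $p=2\lceil\beta/j\rceil$. Then $e^{\beta/p}\le e^{j/2}$ and $jp\le2(\beta+j)\le4J$. By Lemma 3.4, degree $j$ contributes at most $t_j^{j/4}$, where $t_j=2e^2c_1K^2(\beta+j)/n$. For small $c_0$ we have $t_j\le1/16$, so

$$\sum_{j=8}^Jt_j^{j/4}\le\sum_{j\ge8}t_j^2\,2^{-(j-8)}\lesssim K^4(\beta/n)^2.$$

*Degrees $j>J$.* The complex number inside the expectation in (6) has modulus at most $\min(1,|t|+|\omega|)$. Lemma B.3 with two vectors, together with $\|\omega\|_J\lesssim\sqrt{J/n}$, gives

$$|\mathbb EP_j(\langle\mathbf u_1,\mathbf u_2\rangle)|\le\mathbb E\big(|\langle\mathbf u_1,\mathbf u_2\rangle|+|\omega|\big)^J\le e^{-2J}$$

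for small $c_0$. By (6), $\|F_{f_{>J}}\|_2\le e^{-J}$. With $p=2$, this range contributes at most $e^{-J/2}\lesssim K^4/n^2$.

Lemma B.1 gives $(\beta/n)^2\lesssim\Lambda(\beta)$, which proves (9).

**Step 2: averaging.** We may assume $\sigma(f_\ell)=0$. Let $\pi_\ell=\Pr[L=\ell]$ and $\beta_\ell=\max\{1,\ln(1/\pi_\ell)\}$. Given $L=\ell$, the rotation has density at most $e^{\beta_\ell}$. Also,

$$\Pr[\beta_L>b+t]\le2^be^{-b-t}\le e^{-t}\qquad(t\ge0).$$

By (3), $\mathbb E\Lambda(\beta_L)^2\lesssim\Lambda(b)^2$. So (9) bounds the contribution to (8) of all values with $\beta_\ell\le J$. By Cauchy–Schwarz and $\|F_{f_\ell}\|_2\le1$, the other values contribute at most

$$\sum_{\beta_\ell>J}\sqrt{\pi_\ell}\le2^be^{-J/2}\le e^{-J/4}\lesssim J^{-4}.\tag{10}$$

Since $J^{-2}\lesssim K^4\Lambda(b)$, this proves (8).

**Step 3: information.** The vector $\mathbf C\mathbf u$ has law $\sigma$, and the radius is independent of it and of $L$. Thus $I(L;\mathbf z_w)$ is the average relative entropy, with respect to $\sigma$, of the law of $\mathbf C\mathbf u$ given $L=\ell$.

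If $\beta_\ell\le J$, duality in (9) bounds the $\chi^2$-divergence, and hence the relative entropy, by $O(K^8\Lambda(\beta_\ell)^2)$. Otherwise the conditional density is at most $1/\pi_\ell$, so the relative entropy is at most $\ln(1/\pi_\ell)\le\pi_\ell^{-1/2}$. Average over $\ell$ and use (10). ∎

### B.5 Analysis of Algorithm 1

Let $b_0=\lfloor J/4\rfloor-1$. For a detector whose tests depend only on direction, write $\delta(\mathbf C)=F_{\varphi_L}(\mathbf C)-\sigma(\varphi_L)$ for its bias at a given key.

**Lemma B.5.** *Let the code be $K$-subgaussian and let $1\le b\le b_0$. The parameters of Algorithm 1 can be chosen so that $j\le7$ and $\mathbb E\delta\gtrsim K^{-4}\Lambda(b)$. If $b$ exceeds an absolute constant, then also $\delta\gtrsim K^{-4}\Lambda(b)$ with probability at least $0.95$.*

*Proof.* Choose $j$ with $\|M_j\|_{(b)}\ge\Lambda(b)/6$, and let $Q$ be as in (7). Lemma 3.5 and (3) give $\|Q\|_{2p}\lesssim\|Q\|_p$ for $2\le p\le2n$. The Paley–Zygmund inequality for $|Q|^p$ then gives

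$$\sigma\big(|Q|\ge\tfrac12\|Q\|_p\big)\ge2^{-c_2p}$$

for an absolute constant $c_2\ge1$. Take $p=\max\{2,(b-4)/c_2\}$, so that $\|Q\|_p\asymp\Lambda(b)$.

Draw the $2^{b-1}$ directions independently from $\sigma$, and put $U(\mathbf C)=\max_i|Q(\mathbf C^\top\theta_i)|$. Then

$$\Pr\big[U\ge\tfrac12\|Q\|_p\big]\ge1-\exp(-2^{b-1-c_2p}).$$

This is always at least a positive absolute constant. It exceeds $0.99$ once $b\ge2c_2+4$. Fix directions for which the same bound holds over $\mathbf C$ alone.

It remains to control clipping. Let $f_\ell=\pm h_{\theta_i}$ be the score selected by advice $\ell$, and let $r_\ell$ be $f_\ell$ minus its clipped version. Since $|r_\ell|\le f_\ell^2/\tau$, we have $\|r_\ell\|_2\lesssim1/\tau$. By construction,

$$2\tau\,\delta(\mathbf C)=U(\mathbf C)-e(\mathbf C),\qquad e(\mathbf C):=F_{r_L}(\mathbf C)-\sigma(r_L).$$

Apply (8) to the $(b+1)$-bit advice $(L,\operatorname{sign}e)$ and the functions $\pm r_\ell$. This gives $\mathbb E|e|\lesssim K^4\Lambda(b)/\tau$. Take $\tau$ to be a sufficiently large absolute multiple of $K^4$. The first claim follows from $\mathbb EU\gtrsim\Lambda(b)$. The second follows from Markov's inequality for $|e|$. ∎

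### B.6 Proofs of the Theorems

**Proof of Theorem 3.1.** Averaging a test over the common radius turns it into a function on the sphere with values in $[0,1]$. For $b\le b_0$, (8) and Lemma B.5 therefore give

$$K^{-4}\Lambda(b)\lesssim\mathrm{Adv}_b\lesssim K^4\Lambda(b).$$

For $b_0<b\le n$, Lemma B.1 gives $\mathrm{Adv}_b\le1\lesssim K^4(b/n)^2\lesssim K^4\Lambda(b)$. Using only $b_0$ bits and (3), we also get $\mathrm{Adv}_b\gtrsim K^{-4}\Lambda(b_0)\gtrsim K^{-11}\Lambda(b)$. ∎

**Proof of Theorem 3.2.** Take the detector from Theorem 3.1 for the uniform code. By Lemma B.1, its advantage is $\gtrsim\varepsilon_4(b)$. The uniform code is invariant under every diagonal sign matrix $\mathbf D$, so the advice in Algorithm 1 satisfies $L(\mathbf{CD})=L(\mathbf C)$.

Now let $\mathbf v$ be any binary code, and let $\mathbf D$ be uniform and independent of everything else. By Haar invariance,

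$$(L(\mathbf C),\mathbf C\mathbf v)\overset d=(L(\mathbf{CD}),\mathbf{CD}\mathbf v)=(L(\mathbf C),\mathbf C(\mathbf D\mathbf v)).$$

The vector $\mathbf D\mathbf v$ is uniform and independent of $\mathbf C$. So this detector has exactly the same advantage against every binary code. ∎

**Proof of Theorem 3.3.** *Lower bound.* Suppose $b\le b_0$. Let $S_t$ be the state after $t$ latents. Let $d_t$ be the relative entropy of its watermarked law with respect to its unwatermarked law, so $d_0=0$.

Each watermarked latent is marginally Gaussian. Data processing and the chain rule therefore give

$$d_t\le d_{t-1}+I(S_{t-1};\mathbf z_{w,t}).$$

Proposition B.4 applies with $L=S_{t-1}$, so $d_q\lesssim qK^8\Lambda(b)^2$. By Pinsker's inequality, advantage $1/2$ requires $q\gtrsim K^{-8}\Lambda(b)^{-2}$. For $b>b_0$, the same bound follows from $q_b\ge1$ and $\Lambda(b)\gtrsim K^{-4}$.

*Upper bound.* Use Lemma B.5 with $b'=\min\{\lfloor b/2\rfloor,b_0\}$ bits. With probability at least $0.95$ over $\mathbf C$, the bias is at least some $\delta_0\asymp_K\Lambda(b)$.

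Keep the advice, and count the acceptances on $q=\lceil6/\delta_0^2\rceil$ latents. Lemma B.1 gives $q\lesssim_Kn^3$. Hence $q<n^4$ for large $n$, and the counter fits in the remaining bits. Accept if the count exceeds $q(\sigma(\varphi_L)+\delta_0/2)$.

By Hoeffding's inequality, the error probability is at most $e^{-3}$ on Gaussian inputs. It is also at most $e^{-3}$ on watermarked inputs for each key with bias at least $\delta_0$. The advantage is thus at least $0.95(1-e^{-3})-e^{-3}>1/2$. ∎

## C Proofs for Section 4

**Proof of Theorem 4.1.** Constants in this proof may depend polynomially on the parameters listed in the theorem.

**Tails.** Each coordinate has the form $v_i=\pm\prod_{c\in S_i}y_c$, where the $y_c$ are independent uniform signs and $S_i$ is nonempty. Join two coordinates when their sets $S_i$ intersect. This dependency graph has maximum degree below $D$, where $D=(s+1)(\Delta+1)$ in (a) and $D=(s+1)\max(\Delta+1,N)$ in (b).

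As in Janson (2004), color the graph with $D$ colors. Coordinates of one color are independent uniform signs. Hölder's inequality over the colors gives $\mathbb Ee^{\langle\theta,\mathbf v\rangle}\le e^{D|\theta|^2/2}$. Theorem 3.1 therefore applies with $K=D$, and it remains to estimate $\Lambda(b)$.

**Independence.** In (a), every $w-1=\min(s,3)$ rows of $\binom{\mathbf R}{\mathbf I}$ are linearly independent. To see this, consider a relation among at most $w-1$ rows.

- It cannot involve only rows of $\mathbf I$. By hypothesis, it cannot involve only rows of $\mathbf R$.
- A relation with exactly one row of $\mathbf R$ needs $s+1$ rows in total.
- Two rows of $\mathbf R$ have a sum of even weight, which cannot equal one row of $\mathbf I$.

So $\mathbf v$ is $(w-1)$-wise independent. In (b), $\mathbf v$ is 3-wise independent by Theorem 3.1 of Hu et al. (2026), and we put $w=4$.

**Upper bound.** For $i\ge3$, let $\kappa_i$ be the cumulant tensor of $\mathbf v$ of order $i$. Let $\kappa_2=\mathbb E\mathbf v\mathbf v^\top-\mathbf I$ and $\kappa_1=0$. By the independence just shown, $\kappa_i=0$ for $i<w$.

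In the moment–cumulant expansion, terms containing a factor $\mathbf I$ are orthogonal to traceless tensors. Hence $M_j$ is the traceless part of the symmetric tensor

$$M=\sum_{\mathcal P}\ \bigotimes_{B\in\mathcal P}n^{-|B|/2}\kappa_{|B|},\tag{11}$$

where $\mathcal P$ runs over the partitions of the $j$ slots.

For $i\le7$, the entries of $\kappa_i$ are bounded. An entry vanishes unless its indices form a connected set in the dependency graph. Fixing any one index therefore leaves at most $D^{O(1)}$ nonzero entries, up to an absolute factor. In particular, $\|\kappa_i\|_{\rm HS}\lesssim\sqrt n$.

If $\mathcal P$ has at least two blocks, then $\|\kappa_i\|_{\mathcal P}$ is at most the operator norm of the matrix obtained by grouping one block against the rest. This matrix has bounded absolute row and column sums, so its norm is $\lesssim1$. Consequently,

$$n^{-i/2}\|\kappa_i\|_{(b)}\lesssim n^{-i/2}\big(\sqrt{bn}+b^{i/2}\big)=\varepsilon_i(b).\tag{12}$$

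For $i\ge w$ and $b\le n$, we have $\varepsilon_i(b)\le\varepsilon_w(b)\le2$. The tensor product bound in Appendix A shows that every term of (11) has norm $\lesssim\varepsilon_w(b)$. Lemma 3.5 with $p=2b$, together with (3), gives $\Lambda(b)\lesssim\varepsilon_w(b)$.

**Lower bound.** For $w=4$, use Lemma B.1. For $w=s+1\in\{2,3\}$, each row of $\mathbf R$ singles out $w$ distinct coordinates whose product is constant: its own coordinate and its $s$ padding coordinates.

A product of distinct coordinates is harmonic. So the corresponding entry of $M_w$ equals $\pm n^{-w/2}$. There are at least $Nl_m\ge n/2$ such entries. The one-block partition and the singleton partition give

$$\|M_w\|_{(b)}\ge n^{-w/2}\big(\sqrt{bn/2}+b^{w/2}\big)\gtrsim\varepsilon_w(b).\qquad∎$$

The same argument with $D=1$ and $w=4$ gives the one-time-pad row of Table 1.

**Proof of Proposition 4.2.** Here $\mathbf R$ is a permutation matrix. After reordering coordinates, $\mathbf v=(\xi\mathbf y,\mathbf y)$, where $\xi\in\{\pm1\}$ and $\mathbf y\in\{\pm1\}^{n/2}$ are independent and uniform. This code is 2-subgaussian and has $M_2=M_3=0$.

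For $4\le j\le7$, condition on $\xi$ and apply (11) and (12). The one-block term has norm $\lesssim\varepsilon_4(b)\lesssim b/n$. Every other term has at least two factors, so its norm is $\lesssim\varepsilon_2(b)^2\lesssim b/n$. Averaging over $\xi$ gives $\Lambda(b)\lesssim b/n$.

For the reverse bound, let $Z$ be the matrix that swaps the two halves of the coordinates. Then $\operatorname{tr}Z=0$, $Z^2=\mathbf I$ and $\mathbf u^\top Z\mathbf u=\xi$. The harmonic part of $(x^\top Zx)^2$ is $(x^\top Zx)^2-2|x|^4/(n+2)$. Hence

$$\langle M_4,Z\otimes Z\rangle=1-\frac2{n+2}=\frac n{n+2}.$$

Since $\|Z\|_{\rm HS}^2=n$, the partition $\{\{1,2\},\{3,4\}\}$ gives $\Lambda(b)\ge b/(n+2)$. Theorem 3.1 completes the proof. ∎
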